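\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKeq}{\ensuremath{\mathbf{LK}_=}}
\newcommand{\seq}{\rightarrow}
\newcommand{\impl}{\supset}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\sub}[2]{[#1\backslash #2]}
\newcommand{\ite}[3]{[#1\mathbin{?}#2:#3]}
\newcommand{\tab}[1]{\langle #1\rangle}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\Nd}{\mathrm{N}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Logarithmic Proof Length by Quantified Cuts\\ in Logic with Equality and If-Then-Else}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The known methods for introducing quantified cuts control the number of
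quantifier inferences in a proof. We give a method that controls the number of
all inferences and applies to every input. Over a fixed finite signature, it
transforms a cut-free proof of size $n$ of a prenex skolemized sequent $S$ in
logic with equality into a proof with universal cuts and $O(|S|+\log n)$
inferences. The new proof may use three fixed, conservative axioms for an
if-then-else function. It relies on equality rules that replace many occurrences
of a term at once, and its number of symbols is not reduced. We show that the
term $\log n$ is optimal for universal cuts, and that such cuts cannot attain
the bound if the three axioms are omitted.
\end{abstract}

\section{Introduction}

A proof with lemmas can be much shorter than any cut-free proof of the same
theorem~\cite{Statman,Orevkov}. Universal lemmas already give an exponential
gain: each of the formulas $\forall x(Px\impl Pf^{2^j}x)$ follows from two
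instances of the preceding one, so $2^j$ applications of an axiom are replaced by
$O(j)$ inferences (see~\cite{Boolos} and~\cite[Section~2]{HLRW}). This example
is very regular, and the output of a theorem prover usually is not. It is
therefore natural to ask how far an arbitrary cut-free proof can be shortened by
introducing lemmas.

Several transformations of a given proof have been studied for this purpose,
among them the introduction of atomic cuts~\cite{WP} and of definitions for
terms~\cite{VSU}. Quantified cuts were introduced algorithmically
in~\cite{HLW} for one universal lemma, in~\cite{HLRW} for several, and
in~\cite{LL} for one $\Pi_2$-lemma. The last two papers obtain an exponential
compression on particular sequences of proofs. Eberhard and Hetzl~\cite{EH}
exhibit the limits of universal lemmas by transferring an incompressibility
result from finite languages to proofs.

Our starting point is the method of Hetzl, Leitsch, Reis, Tapolczai and
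Weller~\cite{HLRTW} for logic with equality. It writes the set of instantiation
terms of a cut-free proof as a decomposition $U\circ W$, where $U$ is a set of
terms with variables and $W$ is a set of vectors to be substituted for them.
Their main result is that every decomposition is realized by a proof with one
universal cut and $|U|+|W|$ weak quantifier-block inferences. The method is
extended to several cuts in~\cite{EHLRW}. These theorems measure quantifier
inferences only. The propositional and equational reasoning still has to be
carried out, and the total length may even grow, as noted in~\cite{HLRW}.

In this paper we bound the total length. For a fixed finite signature, every
cut-free proof of size $n$ of a prenex skolemized sequent $S$ is transformed into
a proof with universal cuts and $O(|S|+\log n)$ inferences
(Theorem~\ref{thm.main}). Structural, propositional and equality inferences are
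all counted, and so is each single quantifier of a block. The calculus is that
of~\cite{HLRTW}, but we work modulo a fixed theory: three axioms for an
if-then-else function are added to the antecedent. Every structure can be
expanded to satisfy them, and they need not be added if $S$ already defines such
a function, as the theory of fields with inverse does. The bound concerns
inferences, not symbols. In Section~\ref{sec.lower} we prove that the logarithm
cannot be improved with universal cuts, and that the bound fails both without the
added axioms and without quantified cuts.

Besides decompositions and the doubling of lemmas, the construction uses two
known ideas. That the simultaneous replacement of equal terms can save many
proof steps goes back to Yukami~\cite{Yukami}; see also
Hrube\v{s}~\cite{Hrubes}. Describing a proof by a device that computes its
$i$-th line, and then reasoning about this description, is the idea of
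Kraj\'{\i}\v{c}ek's implicit proofs~\cite{Krajicek}; see also~\cite{PT}. Our
device is an explicit table, stored in a term and evaluated by the equality
rules.

\section{Proofs and Herbrand Sequents}

The calculus {\LKeq} of~\cite{HLRTW} extends Gentzen's {\LK}~\cite{Gentzen} by
initial sequents $\seq t=t$ and by the equality rule
\[
\frac{\Gamma\seq\Delta,s=t \qquad A\sub{x}{s},\Pi\seq\Lambda}
     {A\sub{x}{t},\Gamma,\Pi\seq\Delta,\Lambda}
\]
together with its variants in which the equation is $t=s$ or $A$ stands in the
succedent. The variable $x$ may occur any number of times in $A$. As in
Gentzen's calculus, $A\seq A$ is an initial sequent for every formula $A$.
Sequents are pairs of multisets, binary rules concatenate their contexts, and
proofs are trees. We use $\liff$ as an abbreviation. A finite signature $L$
containing a constant is fixed, and the constants in our asymptotic bounds may
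depend on $L$.

\begin{definition}
A {\em $\Sigma_1$-sequent} is a closed sequent
\[
S:\quad \forall\bar y_1F_1,\ldots,\forall\bar y_pF_p\seq
\exists\bar y_{p+1}F_{p+1},\ldots,\exists\bar y_qF_q
\]
with quantifier-free $F_i$ and pairwise disjoint, possibly empty, vectors
$\bar y_i$. We write $|S|$ for its number of symbols.
\end{definition}

\begin{definition}
The {\em length} $|\pi|$ of a proof is the number of its inferences. Its
{\em size} $\|\pi\|$ is $|\pi|$ plus the number of distinct terms, including
subterms, that occur in it. A {\em $\forall$-proof} is a proof in which every cut
formula is $\forall x_1\cdots\forall x_jA$ with $j\geq0$ and $A$ quantifier-free.
\end{definition}

The size of a proof is at most linear in its number of symbols.

\begin{definition}
Let $0$, $1$ be new constants, called {\em bits}, and let $\ite{z}{x}{y}$ be a new
ternary function symbol. The theory $\Sel$ consists of the universal closures of
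\[
\ite{1}{x}{y}=x,\qquad \ite{0}{x}{y}=y,\qquad
\ite{z}{x}{y}=x\ \lor\ \ite{z}{x}{y}=y.
\]
The sequent obtained by adding $\Sel$ to the antecedent of $S$ is denoted by
$S^+$.
\end{definition}

Every $L$-structure can be expanded to a model of $\Sel$: take distinct elements
for $0$ and $1$ if there are any, and let $\ite{z}{x}{y}$ be $x$ if $z=1$ and $y$
otherwise. So $S^+$ is valid if and only if $S$ is.

\subsection{Extraction of terms}

\begin{definition}
A {\em Herbrand structure} of $S$ assigns a finite set $H_i$ of term vectors to
each quantified formula of $S$, in such a way that replacing this formula by the
instances $F_i\sub{\bar y_i}{\bar t}$, $\bar t\in H_i$, gives a sequent that is
valid in logic with equality. Its {\em size} is $\sum_i|H_i|$. For valid $S$, the
least such size is denoted by $h(S)$.
\end{definition}

The next lemma is a version for {\LKeq} of the description of cut-elimination by
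grammars in~\cite{Hetzl,HLRW}. For a given proof, say that variables have
{\em rank} $0$, and that $t\sigma$ has rank at most $j+1$ if $t$ is the term of a
$\forall$-left or $\exists$-right inference of the proof and $\sigma$ maps the
variables of $t$ to terms of rank at most $j$.

\begin{lemma}\label{lem.extract}
A $\forall$-proof of length $k$ of a $\Sigma_1$-sequent yields a Herbrand
structure of size $h$ with $h+1\leq2^{k+1}$ whose terms have rank at most $k$. If
all cuts are quantifier-free, then $h\leq k$.
\end{lemma}
\begin{proof}
A quantified formula in the proof is either {\em weak}, that is, universal in an
antecedent or existential in a succedent, or it is a universal formula in a
succedent. By induction we expand each sequent into a valid quantifier-free one.
A weak formula is replaced by its instances at a set of vectors, and a universal
formula in the succedent by its matrix with fresh variables. Let $h$ be the total
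number of vectors.

An initial sequent needs at most one vector, consisting of fresh variables. A
weak quantifier inference with term $t$ prefixes $t$ to the vectors of its
auxiliary formula; if that formula is quantifier-free, it creates the vector
$(t)$. A $\forall$-right inference renames its eigenvariable to a fresh variable.
A contraction unites two sets of vectors or identifies two lists of fresh
variables. A weakening adds no vector. Propositional inferences, equality
inferences and quantifier-free cuts keep the vectors of their premises, with
fresh variables renamed apart. All these operations preserve validity.

Consider a cut on $\forall\bar xA$ whose premises have $h_1$ and $h_2$ vectors.
Let $\bar t_1,\ldots,\bar t_c$ be the vectors of the cut formula in the right
premise. Substitute each $\bar t_j$ for the fresh variables of the cut formula in
the left expansion, and cut the $c$ results against the right expansion. Then
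$h\leq ch_1+h_2-c$, and ranks are at most added.

Thus $h+1\leq2$ at initial sequents, a unary inference at most doubles $h+1$, and
$h+1\leq(h_1+1)(h_2+1)$ at a binary inference. This gives both bounds. If all
cuts are quantifier-free, every vector is created by a quantifier inference of
its own.
\qed\end{proof}

\section{Computing a Decomposition}

We use decompositions of a special form, in which $W$ consists of vectors of
bits. We first show that such a decomposition can be realized with
$O(\log|W|)$ inferences, whatever the dimension of the vectors. We then bring
arbitrary terms into this form.

Let $\Theta$ be $\Sel$ together with $\neg\,0=1$. The case $0=1$ is treated
separately at the end. ``Provable in $k$ steps'' means that there is a
$\forall$-proof of length at most $k$. We use three facts throughout.

First, substituting terms for free variables in a proof, after renaming
eigenvariables, preserves its length. Second, a fixed quantifier-free consequence
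of $\Theta$ has a proof with quantifier-free cuts. Substituting terms for its
variables and quantifier-free formulas for its propositional variables leaves the
length of this proof unchanged. We call such an inference a {\em trivial step}.
Third, suppose that each of $A_1,\ldots,A_j$ is universal or quantifier-free and
is derived from $\Theta$ and a bounded number of its predecessors. Start with the
derivation of $A_j$ and cut in those of $A_{j-1},\ldots,A_1$ as needed,
contracting after each cut. This gives a tree whose length exceeds the sum of
the given lengths by $O(j)$. So a lemma that is used repeatedly is paid for only
once.

\subsection{Tables}

A {\em bit term} is a ground term built from $0$, $1$ and the if-then-else
symbol. The first two axioms of $\Sel$ give it a value in $\{0,1\}$.

\begin{lemma}\label{lem.eval}
Let $A'$ arise from a quantifier-free formula $A$ by replacing any number of
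disjoint occurrences of bit terms of depth at most $d$ by their values. Then
$\Theta\seq A\liff A'$ is provable in $O(d+1)$ steps.
\end{lemma}
\begin{proof}
There are eight terms $\ite{a}{b}{c}$ with bits $a,b,c$. One equality inference
replaces all occurrences of one of them inside the chosen terms by its value.
Eight such inferences lower the depth of all chosen terms of positive depth.
Apply $d$ such rounds to the right side of $A\liff A$.
\qed\end{proof}

\begin{definition}
Put $\nu t=\ite{t}{1}{0}$. For $g\colon\{0,1\}^m\to\{0,1\}$ let $T_g$ be the value
of $g$ if $m=0$, and otherwise
\[
T_g(x_1,\ldots,x_m)=
\ite{x_1}{T_{g(1,\cdot)}(x_2,\ldots,x_m)}{T_{g(0,\cdot)}(x_2,\ldots,x_m)}.
\]
The {\em table} of $g$ is $\tab{g}(\bar x)=\nu T_g(\bar x)$. The table of a
vector-valued function is the vector of the tables of its components.
\end{definition}

For a vector $i$ of bits, $\tab{g}(i)$ is a bit term of depth $m+1$ with value
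$g(i)$. From now on $m\geq1$. For quantifier-free $A$ we write $\bigwedge_xA$ for
$A\sub{x}{0}\land A\sub{x}{1}$, and $\bigwedge_{\bar x}A$ for
$\bigwedge_{x_1}\cdots\bigwedge_{x_m}A$. This is a quantifier-free balanced
conjunction with $2^m$ members. All conjunctions of lists below are balanced in
the same way, and lists are padded by repetition to a power of two.

\begin{lemma}\label{lem.conj}
Let $\bar x=(x_1,\ldots,x_m)$ and let $A$ be quantifier-free.
\begin{enumerate}
\item If $\bar x$ is not free in $\Pi,\Lambda$, then $\Pi\seq\Lambda,\bigwedge_{\bar x}A$
is derivable from $\Pi\seq\Lambda,A$ in $O(m)$ steps.
\item $\Theta,\bigwedge_{\bar x}A\seq A\sub{\bar x}{(\nu t_1,\ldots,\nu t_m)}$ is
provable in $O(m)$ steps for all terms $t_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one variable in $O(1)$ steps. For (1), infer $\forall xA$
and cut with $\forall xA\seq A\sub{x}{0}\land A\sub{x}{1}$. For (2), the third
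axiom gives $\nu t=1\lor\nu t=0$, and one equality inference is needed in each
case.
\qed\end{proof}

\begin{lemma}\label{lem.batch}
Let $\Theta,\Pi\seq\Lambda,A$ be provable in $k$ steps, where $A$ is
quantifier-free and the variables $\bar v$ are not free in $\Pi,\Lambda$. Let
$W=(\bar w_i)_{i\in\{0,1\}^m}$ be a list of bit vectors of the length of
$\bar v$. Then $\Theta,\Pi\seq\Lambda,\bigwedge_iA\sub{\bar v}{\bar w_i}$ is
provable in $k+O(m)$ steps.
\end{lemma}
\begin{proof}
Substitute the table of $i\mapsto\bar w_i$, in new variables $\bar x$, for
$\bar v$ throughout the proof. Apply Lemma~\ref{lem.conj}(1) and evaluate the
tables by Lemma~\ref{lem.eval}.
\qed\end{proof}

\begin{example}
For $W=((0,1,1),(1,1,0))$ the cut formula is
\[
\forall x\,A(\nu\ite{x}{1}{0},\ \nu\ite{x}{1}{1},\ \nu\ite{x}{0}{1}).
\]
Its instances at $0$ and $1$ evaluate to $A(0,1,1)$ and $A(1,1,0)$. One
quantifier does the work of the block of three that would be used
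in~\cite{HLRTW}.
\end{example}

\begin{definition}
Ground terms, or ground quantifier-free formulas, are {\em similar} if they
coincide after every $0$ is replaced by $1$. A list of similar formulas has the
form $(A\sub{\bar v}{\bar w_i})_{i\in\{0,1\}^m}$ with bit vectors $\bar w_i$. We
call $A$ its {\em pattern}. Substituting the table of $i\mapsto\bar w_i$ for
$\bar v$ in $A$ gives its {\em generic formula}.
\end{definition}

\begin{lemma}\label{lem.select}
Let $\Acal_1,\ldots,\Acal_c,\Bcal$ be lists of at most $2^m$ formulas, where $c$
is bounded, all formulas are similar, and each member of $\Bcal$ occurs in some
$\Acal_j$. Then
$\Theta,\bigwedge\Acal_1,\ldots,\bigwedge\Acal_c\seq\bigwedge\Bcal$ is provable in
$O(m)$ steps.
\end{lemma}
\begin{proof}
Using $B\seq B\land B$ for padding, join the hypotheses into one balanced
conjunction in $O(m)$ steps. Let $G(\bar x)$ be the generic formula of its list
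of members, and let $\sigma$ map each position of $\Bcal$ to a position of the
same formula in that list. Lemma~\ref{lem.eval} gives $\bigwedge_{\bar x}G(\bar x)$,
and Lemma~\ref{lem.conj}(2) gives $G(\tab{\sigma}(\bar y))$ for new variables
$\bar y$. Lemma~\ref{lem.conj}(1) gives
$\bigwedge_{\bar y}G(\tab{\sigma}(\bar y))$, which evaluates to $\bigwedge\Bcal$.
\qed\end{proof}

We identify $\{0,1\}^m$ with $\{0,\ldots,2^m-1\}$, most significant bit first,
and put $i^+=\min(i+1,2^m-1)$.

\begin{lemma}\label{lem.ind}
For quantifier-free $A(\bar x)$ with no other variables, the sequent
\[
\Theta,\ A(0\cdots0),\ \bigwedge\nolimits_i\big(A(i)\impl A(i^+)\big)\seq A(1\cdots1)
\]
is provable in $O(m)$ steps.
\end{lemma}
\begin{proof}
For $0\leq j\leq m$ and $u\in\{0,1\}^j$ define the $m$-bit numbers
$\alpha_j(u)=u0\cdots0$ and $\beta_j(u)=(u1\cdots1)^+$. Put
\[
B_j=A\big(\tab{\alpha_j}(\nu x_1,\ldots,\nu x_j)\big)\impl
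    A\big(\tab{\beta_j}(\nu x_1,\ldots,\nu x_j)\big).
\]
The last hypothesis yields $B_m$ in $O(m)$ steps by Lemmas~\ref{lem.eval}
and~\ref{lem.conj}(2). Given $B_j$, Lemma~\ref{lem.conj}(1) yields
$B_j\sub{x_j}{0}$ and $B_j\sub{x_j}{1}$. The variable $x_j$ is tested only at the
bottom of the tables. Evaluating bit terms of depth two therefore turns each
table into the table of the function restricted to $x_j=0$ or $x_j=1$. Since
\[
\alpha_j(u0)=\alpha_{j-1}(u),\qquad \beta_j(u0)=\alpha_j(u1),\qquad
\beta_j(u1)=\beta_{j-1}(u),
\]
the conclusion of the first implication is then literally the premise of the
second, and their composition is $B_{j-1}$. This takes $O(1)$ steps. Finally,
$B_0$ evaluates to $A(0\cdots0)\impl A(1\cdots1)$.
\qed\end{proof}

\subsection{Making terms similar}\label{sec.terms}

Let $f_1,\ldots,f_K$ be the function symbols of $L$, including the constants, and
let $r\geq1$ bound their arities $r_1,\ldots,r_K$. Put
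\[
\Nd(v_1,\ldots,v_K;y_1,\ldots,y_r)=
\ite{v_1}{f_1(y_1,\ldots,y_{r_1})}{\cdots\ite{v_K}{f_K(y_1,\ldots,y_{r_K})}{0}\cdots}.
\]
A {\em labelling} $\lambda$ assigns a $K$-vector of bits and variables to every
address $\gamma\in\{1,\ldots,r\}^*$. With $\lambda^j(\gamma)=\lambda(j\gamma)$,
define
\[
U_0(\lambda;z)=z,\qquad
U_{d+1}(\lambda;z)=\Nd\big(\lambda(\varepsilon);U_d(\lambda^1;z),\ldots,U_d(\lambda^r;z)\big).
\]

\begin{definition}
Fix $S$ and a non-empty finite set $\Tcal$ of ground $L$-terms that is closed
under subterms. Let $Q$ be the set of positions of its members, and
$D=|S|+2+\max_{\gamma\in Q}|\gamma|$. For a variable $y$, let $\lambda_y(\gamma)$
be a vector of new variables if $\gamma\in Q$, and $\bar0$ otherwise. For
$e=f_i(e_1,\ldots,e_{r_i})$, let $\lambda_e(\varepsilon)$ be the $i$-th unit
vector, let $\lambda_e^j=\lambda_{e_j}$ for $j\leq r_i$, and let $\lambda_e^j$ be
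constantly $\bar0$ for $j>r_i$. The {\em code} of $e$ is
$\widehat e=U_D(\lambda_e;0)$.
\end{definition}

The codes of all ground terms are similar. For $t\in\Tcal$, replacing the
variables of $\lambda_y$ by the corresponding bits of $\lambda_t$ turns
$\widehat e$ into the code of $e\sub{y}{t}$. Thus the codes of any set of
instances of $e$ over $\Tcal$ have a decomposition $\{\widehat e\}\circ W$ in
which $W$ consists of bit vectors.

\begin{example}
For unary symbols $f,g$ and a constant $c$, the dissimilar terms $fgc$ and $gc$
give
\[
\begin{array}{rcl}
U_3(\lambda_{fgc};0)&=&\Nd(100;\Nd(010;\Nd(001;0))),\\
U_3(\lambda_{gc};0)&=&\Nd(010;\Nd(001;\Nd(000;0))).
\end{array}
\]
\end{example}

\begin{lemma}\label{lem.code}
If $e=f(e_1,\ldots,e_a)$ has depth at most $|S|+1$, then
$\Theta\seq\widehat e=f(\widehat e_1,\ldots,\widehat e_a)$ is provable in $O(1)$
steps.
\end{lemma}
\begin{proof}
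Let $Z=\Nd(\bar0;0,\ldots,0)$. If $\lambda$ is $\bar0$ at all addresses of length
$d$, then $U_{d+1}(\lambda;0)$ and $U_d(\lambda;Z)$ are the same term, by
induction on $d$. By the choice of $D$ this applies to $\lambda_{e_j}$ with
$d=D-1$, so $\widehat e_j$ is $U_{D-1}(\lambda_{e_j};Z)$. Trivial steps give $Z=0$
and
\[
\widehat e=f\big(U_{D-1}(\lambda_{e_1};0),\ldots,U_{D-1}(\lambda_{e_a};0)\big).
\]
One equality inference replaces $0$ by $Z$ at all places of the last argument of
$U_{D-1}$.
\qed\end{proof}

\section{Computing the Cut-Formulas}

We now translate the given proof into a resolution refutation and represent its
initial clauses by similar formulas. These are proved together by
Lemma~\ref{lem.batch}. The refutation itself is not carried out. We prove its
soundness by induction on the line number.

\subsection{Ground refutations}

For a $\Sigma_1$-sequent $S$ over $L$, let $\bar y$ list all its variables and put
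\[
F=F_1\land\cdots\land F_p\land\neg F_{p+1}\land\cdots\land\neg F_q.
\]
Let $F^\circ$ arise from $F$ by putting a different variable $z_j$ in each
argument place of each atom, so that $F=F^\circ\sub{\bar z}{\bar e}$. List the
subformula occurrences of $F^\circ$, with repetitions, as $G_u$ for
$u\in\{0,1\}^l$, where $2^l=O(|S|)$. Let $G_{u_0}=F^\circ$.

We use resolution with weakening: $C$ follows from earlier lines $C'$ and $C''$
if $C'\subseteq C\cup\{v\}$ and $C''\subseteq C\cup\{\neg v\}$ for a propositional
variable $v$.

\begin{definition}\label{def.ref}
Let $\Tcal$ be as in Section~\ref{sec.terms}, let $H$ be a set of vectors over
$\Tcal$, and let $\Xi$ be a set of substitutions from $\bar z$ to $\Tcal$. Suppose
that $\Xi$ contains $\tau_{\bar t}=\sub{\bar z}{\bar e\sub{\bar y}{\bar t}}$ for
every $\bar t\in H$. Take as propositional variables the atoms over $\Tcal$ and
the pairs $(u,\tau)$ with $\tau\in\Xi$. An atom {\em names} itself, and
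$(u,\tau)$ names $G_u\tau$. Consider the following clauses.
\begin{description}
\item[(D)] For each $(u,\tau)$, the usual clauses~\cite{Tseitin} that define it
from the pairs $(u',\tau)$ for the immediate subformulas $G_{u'}$ of $G_u$, or
that make it equivalent to the atom $G_u\tau$ if $G_u$ is atomic.
\item[(U)] The unit clauses $(u_0,\tau_{\bar t})$ for $\bar t\in H$.
\item[(E)] The instances of reflexivity, symmetry, transitivity and the
congruence axioms of $L$ all of whose terms lie in $\Tcal$.
\end{description}
A {\em ground refutation} of $S$ consists of $\Tcal,H,\Xi$ and a resolution
refutation of these clauses. Its {\em size} is $|\Tcal|+|H|+|\Xi|$ plus the number
of lines.
\end{definition}

The width of the initial clauses is bounded by a number $\omega$ depending only
on $L$. A model of $\forall\bar yF$ would satisfy them, so a sequent with a ground
refutation is valid.

\begin{proposition}\label{prop.ref}
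A cut-free proof $\pi$ of $S$ over $L$ yields a ground refutation of size
polynomial in $\|\pi\|+|S|$.
\end{proposition}
\begin{proof}
There are no eigenvariables in $\pi$, so we may replace all free variables by a
constant. Expand every sequent as in the proof of Lemma~\ref{lem.extract}. Each
sequent has at most $|\pi|$ vectors, and their entries are terms of $\pi$. Hence
the expanded sequents contain polynomially many formulas and distinct subterms.
Each of these formulas is an equation or arises from a subformula of some $F_i$
by changing arguments of atoms. In the latter case it is $G_u\tau$ for suitable
$u$ and $\tau$. Put these $\tau$ into $\Xi$. Complete each vector of the
end-sequent by constants to a vector $\bar t$ for $\bar y$, put it into $H$, and
add $\tau_{\bar t}$ to $\Xi$. Put also a vector of constants into $H$, and
enlarge $\Xi$ accordingly. Let $\Tcal$ consist of all subterms involved.

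If $v,v'$ name the same formula, then $\neg v\lor v'$ is derivable from (D). If
they name $A\sub{x}{s}$ and $A\sub{x}{t}$ with $s,t\in\Tcal$, then
$s\neq t\lor\neg v\lor v'$ and $s\neq t\lor v\lor\neg v'$ are derivable from (D)
and (E). Both claims follow by induction on formulas, preceded in the second case
by an induction on terms, and all clauses in these derivations have bounded
width. There are only polynomially many clauses of bounded width, so the
derivations have polynomial total size.

Choose a name for each formula and read each expanded sequent as a clause. We
derive subclauses of these clauses along $\pi$. Initial sequents give consequences
of (D) or (E) of bounded width. Structural and quantifier inferences need no
work. A propositional inference is simulated by (D) and the clauses for names of
the same formula. An equality inference is simulated by the clauses for
$A\sub{x}{s}$ and $A\sub{x}{t}$, once for each instance of its principal formula.
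Finally, the complement of each literal in the clause of the end-sequent follows
from (U) and (D).
\qed\end{proof}

\subsection{Reasoning about line numbers}

Let $I=\{0,1\}^m$, and let $(X_i)_{i\in I}$ be a list of similar formulas. We use
a fixed auxiliary first-order language without equality. It has a unary
predicate symbol $X$, and all its other symbols denote given relations and
functions on $I$. Among them are $<$, the function $x^+$ and the constants
$\first=0$ and $\last=2^m-1$. We regard $\exists$ as $\neg\forall\neg$.

A formula $\Phi$ of this language has a quantifier-free translation $\Phi^*$.
Each variable $x$ becomes a vector $\bar x$ of $m$ variables, and each function
symbol becomes the table of its function. A relation $\rho$ becomes
$\tab{\chi_\rho}(\cdots)=1$, where $\chi_\rho$ is its characteristic function. The
symbol $X$ becomes the generic formula of $(X_i)$. Connectives are kept, and
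$\forall x$ becomes $\bigwedge_{\bar x}$. In the next lemma the constants depend
on the formulas, but not on $m$ or on the interpretation.

\begin{lemma}\label{lem.index}
The following are provable in $O(m)$ steps.
\begin{enumerate}
\item $\Theta\seq\Phi^*$, if $\Phi$ is a logically valid sentence.
\item $\Theta\seq\Phi^*$, if $\Phi$ is a prenex universal sentence that is true in
$I$ for every interpretation of $X$ as a subset of $I$.
\item $\Theta\seq\Phi^*$, if $\Phi$ is a sentence
$\Psi(\first)\land\forall x(\Psi(x)\impl\Psi(x^+))\impl\Psi(\last)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix a cut-free proof of $\Phi$ and translate its sequents, now sending a free
variable $x$ to $(\nu x_1,\ldots,\nu x_m)$. Every term then becomes a vector of
terms of the form $\nu t$, so a $\forall$-left inference is simulated by
Lemma~\ref{lem.conj}(2). A $\forall$-right inference is simulated by
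Lemma~\ref{lem.conj}(1), followed by the evaluation of $\nu0$ and $\nu1$. The
other inferences are unchanged.

(2) By Lemma~\ref{lem.eval}, $\Phi^*$ evaluates to the conjunction of
$2^{O(m)}$ instances of the matrix of $\Phi$. In each instance the atoms have
become $0=1$, $1=1$ or some $X_i$, so all instances are similar. Classify them by
the truth values of the atoms of the first two kinds, and by which occurrences of
$X$ have equal indices. There is a bounded number of classes. For each class form
the formula in which the $X_i$ are replaced by copies of their pattern, with
disjoint variables for different indices. By the assumption on $\Phi$, this
formula follows from $\neg\,0=1$ by a trivial step. Lemma~\ref{lem.batch} proves
the conjunction of each class, and Lemma~\ref{lem.select} merges the classes.

(3) Evaluate the tables for $\first$, $\last$ and $x^+$, and apply
Lemma~\ref{lem.ind} to $\Psi^*$.
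\qed\end{proof}

Write a non-empty clause of width at most $\omega$, over propositional variables
numbered by elements of $I$, as a list of exactly $\omega$ literals, with
repetitions if necessary. Its {\em code} is
\[
(X_{i_1}\liff b_1=1)\lor\cdots\lor(X_{i_\omega}\liff b_\omega=1),
\]
where $i_j$ is the variable of the $j$-th literal, and the bit $b_j$ is $1$ if this
literal is positive and $0$ otherwise. All these codes are similar.

\begin{proposition}\label{prop.sound}
Suppose that a set of such clauses has a resolution refutation with fewer than
$2^m$ lines. Let $\Acal_1,\ldots,\Acal_c$ be a bounded number of lists of at most
$2^m$ codes, which together contain the codes of its initial clauses. Then
$\Theta,\bigwedge\Acal_1,\ldots,\bigwedge\Acal_c\seq{}$ is provable in $O(m)$
steps.
\end{proposition}
\begin{proof}
Append initial clauses until there are $2^m$ lines. Let the constant $o$ denote
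the line of the empty clause. Let $\Init$ hold of the initial lines, and let
$\mathrm{lt}(x)$ and $\mathrm{rt}(x)$ be the premises of any other line $x$. Let
$R^+(x,u)$ and $R^-(x,u)$ say that line $x$ contains the variable $u$ positively
and negatively, respectively. For an initial line $x$, let $a_j(x)$ be the
variable of its $j$-th literal and let $B_j(x)$ say that this literal is
positive. For the other lines, let $a_j$ and $B_j$ describe some fixed initial
clause. Put
\[
\begin{array}{rcl}
\Cl(x)&=&\bigvee_{j\leq\omega}\big(X(a_j(x))\liff B_j(x)\big),\\[2pt]
\Sat(x,u)&=&(R^+(x,u)\land X(u))\lor(R^-(x,u)\land\neg X(u)).
\end{array}
\]
The formula $(\forall x\,\Cl(x))^*$ evaluates to a conjunction of codes of initial
clauses. It therefore follows from the hypotheses by Lemmas~\ref{lem.select}
and~\ref{lem.eval}. The universal closures of the following formulas are true in
$I$ for every $X\subseteq I$:
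\begin{align}
&\Init(x)\land\Cl(x)\impl\textstyle\bigvee_{j\leq\omega}\Sat(x,a_j(x)),\label{f1}\\
&\neg\Init(x)\impl \mathrm{lt}(x)<x\land\mathrm{rt}(x)<x,\label{f2}\\
&\neg\Init(x)\land\Sat(\mathrm{lt}(x),u)\land\Sat(\mathrm{rt}(x),v)\impl\Sat(x,u)\lor\Sat(x,v),\label{f3}\\
&y<x^+\land\neg\,y<x\land\Sat(x,u)\impl\Sat(y,u),\label{f4}\\
&\neg\,y<\first\ \land\ o<\last\ \land\ \neg\Sat(o,u).\label{f5}
\end{align}
For (\ref{f3}), note that two true literals cannot be the two literals resolved
upon. The translations of these sentences are provable by
Lemma~\ref{lem.index}(2). By Lemma~\ref{lem.index}(3), so is the translation of
the induction axiom for $\Psi(x)=\forall y(y<x\impl\exists u\,\Sat(y,u))$.

These finitely many sentences and $\forall x\,\Cl(x)$ are contradictory in pure
logic. Indeed, (\ref{f5}) gives $\Psi(\first)$. From $\Psi(x)$ we obtain
$\exists u\,\Sat(x,u)$ by (\ref{f1})--(\ref{f3}), and then $\Psi(x^+)$ by
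(\ref{f4}). Hence $\Psi(\last)$, which contradicts (\ref{f5}).
Lemma~\ref{lem.index}(1) completes the proof.
\qed\end{proof}

\subsection{Proof with cuts}

\begin{theorem}\label{thm.ref}
If a $\Sigma_1$-sequent $S$ over $L$ has a ground refutation of size $n$, then
$S^+$ has a $\forall$-proof of length $O(|S|+\log n)$.
\end{theorem}
\begin{proof}
Write $S$ as $\Gamma\seq\Delta$. Choose $m=O(\log n+\log|S|)$ so that $2^m$ exceeds
the numbers of variables and lines and the lengths of the lists of clauses formed
below. Note that $\Gamma\seq\Delta,F\sub{\bar y}{\bar t}$ is provable in $O(|S|)$
steps for any terms $\bar t$.

\smallskip\noindent{\em Making the subformulas similar.}
Take new variables $\xi_1,\ldots,\xi_l$. For a string $u$ of $j\leq l$ bits, let
$M_u=G_u$ if $j=l$, and otherwise
\[
M_u=(\xi_{j+1}=1\land M_{u1})\lor(\neg\,\xi_{j+1}=1\land M_{u0}).
\]
Let $M(u)$ be $M_\varepsilon$ with the bits of $u$ substituted for
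$\xi_1,\ldots,\xi_j$, and put
\[
E_u=\forall\xi_{j+1}\cdots\forall\xi_l\,(M(u)\liff M_u).
\]
The variables $\bar z$ remain free. The formula $E_\varepsilon$ is provable in
$O(l+1)$ steps. For a bit $b$, the formula $E_{ub}$ follows from $\Theta$ and $E_u$
in $O(l-j)$ steps: instantiate $\xi_{j+1}$ by $b$ and the other quantifiers by
eigenvariables, make one trivial step, and generalize. Since
$\sum_{j\leq l}2^j(l-j+1)=O(2^l)$, all the equivalences
\begin{equation}\label{eq.mux}
M(u)\liff G_u\qquad(u\in\{0,1\}^l)
\end{equation}
are available as lemmas at a total cost of $O(|S|)$.

For a propositional variable $v$ of the refutation define $Y_v$ as follows. If
$v$ is an atom $P(t_1,\ldots,t_a)$, let $Y_v=P(\widehat t_1,\ldots,\widehat t_a)$. If
$v=(u,\tau)$, let $Y_v$ be $M(u)$ with the code of $z_j\tau$ substituted for each
$z_j$. These formulas fall into a bounded number of similarity classes: one for
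each predicate symbol, including equality, and one for the pairs. Let
\[
X_v=\bigvee\nolimits_\kappa(b_\kappa=1\land Y^\kappa),
\]
where $\kappa$ ranges over these classes. For the class of $v$ we take
$b_\kappa=1$ and $Y^\kappa=Y_v$. For every other class we take $b_\kappa=0$ and a
fixed member $Y^\kappa$. All $X_v$ are similar, and $X_v\liff Y_v$ is a trivial
step. So a trivial step leads from a clause in the $Y_v$ to its code. We use the
same construction when the $Y_v$ still contain variables.

\smallskip\noindent{\em The clauses {\rm(D)}.}
Write down the $O(|S|)$ clauses (D) for an unspecified $\tau$, that is, with
$M(u)$ for the pair $(u,\tau)$ and with $G_u$ for the atom $G_u\tau$. Each follows
by a trivial step from at most three of the equivalences~(\ref{eq.mux}). Hence the
balanced conjunction of their codes is provable from $\Theta$ in $O(|S|)$ steps.
Substitute $\widehat z_j$ for each $z_j$ in this proof. Then apply
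Lemma~\ref{lem.batch}, with one vector of labels for each $\tau\in\Xi$. This proves
a balanced conjunction of the codes of all clauses (D) in $O(|S|+m)$ steps.

\smallskip\noindent{\em The clauses {\rm(U)}.}
Let $\theta$ substitute $\widehat y$ for each variable $y$ of $\bar y$. By
Lemma~\ref{lem.code} and induction, we obtain the equations $\widehat e=e\theta$ for
all terms $e$ in $F$, at a cost of $O(1)$ each. Using them we pass from $F\theta$
to $F^\circ$ with $\widehat e_j$ in place of each $z_j$. By~(\ref{eq.mux}) we pass on
to the same instance of $M(u_0)$, and then to the code of this unit clause. One
cut with $\Gamma\seq\Delta,F\theta$ removes the hypothesis. So far we have used
$O(|S|)$ steps. Substituting the labels of $\bar t\in H$ gives exactly the code of
$(u_0,\tau_{\bar t})$. Thus Lemma~\ref{lem.batch} proves
$\Theta,\Gamma\seq\Delta,\bigwedge\Acal$ in $O(|S|+m)$ steps, where $\Acal$ lists the
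codes of all clauses (U).

\smallskip\noindent{\em The clauses {\rm(E)}.}
There is a bounded number of equality axioms. Write one of them with variables
and replace both sides of each equation, and each argument of any other atom, by
its code. The result is provable in $O(1)$ steps; for the congruence axiom of a
function symbol, use Lemma~\ref{lem.code} twice. Lemma~\ref{lem.batch} proves the
conjunction of the codes of all its instances in (E) in $O(m)$ steps.

\smallskip\noindent
Proposition~\ref{prop.sound} and a bounded number of cuts now prove
$\Sel,\neg\,0=1,\Gamma\seq\Delta$ in $O(|S|+m)$ steps.

\smallskip\noindent{\em The case $0=1$.}
From $\Sel$ and $0=1$ we get $t=\ite{1}{t}{0}=\ite{0}{t}{0}=0$ in $O(1)$ steps for
every term $t$. So $O(|S|)$ steps lead from $F\sub{\bar y}{\bar0}$ to
$F^\circ\sub{\bar z}{\bar0}$. The atoms of this formula are $0=0$ and
$P(0,\ldots,0)$ for the predicate symbols $P$ of $L$. As $S$ is valid, the formula is
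false in every one-element structure. We distinguish the boundedly many truth
assignments to the $P(0,\ldots,0)$ and refute it in each case by evaluating its
subformulas. This proves $\Sel,0=1,\Gamma\seq\Delta$ in $O(|S|)$ steps. A cut between
the two cases and $O(|S|)$ contractions give $S^+$.
\qed\end{proof}

\begin{theorem}[Main theorem]\label{thm.main}
Fix a finite signature $L$. If $\pi$ is a cut-free {\LKeq}-proof over $L$ of a
$\Sigma_1$-sequent $S$, then $S^+$ has a $\forall$-proof $\varphi$ with
\[
|\varphi|=O(|S|+\log\|\pi\|).
\]
If terms are stored with shared subterms, $\varphi$ can be computed in time
polynomial in the number of symbols of $\pi$.
\end{theorem}
\begin{proof}
The bound follows from Proposition~\ref{prop.ref} and Theorem~\ref{thm.ref}. For
the running time, note that the terms in $\Tcal$ have polynomially many symbols,
so $|Q|$ and $D$ are polynomial. A subterm $U_d(\lambda;0)$ whose labelling is
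constantly $\bar0$ depends on $d$ only. Hence the codes of terms have polynomial
size with sharing. The tables and the balanced conjunctions have $2^{O(m)}$
entries, which is polynomial as well. Every formula of $\varphi$ is obtained from
these objects and from $F$ by a bounded number of substitutions and by partial
evaluation. All these constructions, and that of Proposition~\ref{prop.ref}, take
polynomial time.
\qed\end{proof}

Without equality the terms of $\pi$ do not matter. This follows by the standard
unification argument, cf.~\cite{KP}.

\begin{corollary}\label{cor.lk}
If $\pi$ in Theorem~\ref{thm.main} is an {\LK}-proof, then $S^+$ has a
$\forall$-proof of length $O(|S|+\log(|\pi|+1))$.
\end{corollary}
\begin{proof}
Replace the term of each quantifier inference by a new variable, and rebuild the
formulas from the root upwards. This gives $O(|\pi|+|S|)$ formulas with at most
$|S|$ terms each. Apply a most general unifier $\sigma$ of the two sides of all
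initial sequents. Every term in the resulting proof is the $\sigma$-image of a term
present before, so its size is polynomial in $|\pi|+|S|$.
\qed\end{proof}

\begin{corollary}
Suppose that $\Sel$, with some $L$-terms in place of $0$, $1$ and $\ite{z}{x}{y}$,
follows from formulas in the antecedent of $S$ by $\forall$-proofs of total length
$k$. Then $S$ itself has a $\forall$-proof of length $O(|S|+\log\|\pi\|+k)$.
\end{corollary}
\begin{proof}
Replace the three symbols by their defining terms throughout $\varphi$. This
preserves all inferences. Then cut out the three axioms and contract.
\qed\end{proof}

\begin{example}
If the antecedent contains the axioms of fields, including
$\forall x(x\neq0\impl x\cdot x^{-1}=1)$, we can take the zero and the unit of the
field as bits and $y+z\cdot z^{-1}\cdot(x-y)$ for $\ite{z}{x}{y}$. Here $k$ is a
constant, and the bound of Theorem~\ref{thm.main} holds with no change to the
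end-sequent.
\end{example}

\section{Lower Bounds}\label{sec.lower}

The first result shows that the saving cannot be obtained from the added axioms
alone, and that universal cuts cannot save more than an exponential.

\begin{theorem}\label{thm.lower}
Let $S$ be a valid $\Sigma_1$-sequent without equality. Every $\forall$-proof of
$S^+$ has length at least $\log_2(h(S)+1)-1$. If all its cuts are quantifier-free,
it has length at least $h(S)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem.extract} it suffices to show $h(S)\leq h(S^+)$. Take a Herbrand
structure of $S^+$ and read its variables as constants. Consider the structures
whose elements are the ground terms without the if-then-else symbol. Interpret the
other function symbols freely, equality as identity, and $\ite{z}{x}{y}$ as $x$ if
$z$ is the term $1$ and as $y$ otherwise. These structures satisfy $\Sel$. The
predicates can be chosen arbitrarily, and the value of a term does not depend on
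them. Replacing the terms used for $S$ by their values therefore gives a
tautology, and so a Herbrand structure of $S$.
\qed\end{proof}

Call $S$ a {\em Horn sequent} if it does not contain equality, each matrix in its
antecedent is an atom or an implication from a conjunction of atoms to an atom,
and each matrix in its succedent is a conjunction of atoms. For these sequents the
bounds match on every input, up to a constant factor and the term $|S|$.

\begin{corollary}
For a valid Horn sequent $S$ over $L$, the least length $k$ of a $\forall$-proof of
$S^+$ satisfies
\[
\log_2(h(S)+1)-1\ \leq\ k\ \leq\ O\big(|S|+\log(h(S)+1)\big).
\]
\end{corollary}
\begin{proof}
Take a Herbrand structure of least size. Replace the entries of its vectors by
distinct variables, unify those atoms that coincided before, and replace the
remaining variables by a constant. The instances still form a tautology. As in
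Corollary~\ref{cor.lk}, they have polynomially many distinct subterms in
$h(S)+|S|$. Forward chaining refutes the corresponding clauses (D) and (U) by unit
resolution in polynomially many lines. Apply Theorems~\ref{thm.ref}
and~\ref{thm.lower}.
\qed\end{proof}

It remains to give examples in which the term $|S|$ is negligible. They also show
that $\Sel$ cannot be dropped. The second part is related to the incompressibility
results of~\cite{EH}; we need it for very small end-sequents.

\begin{theorem}\label{thm.hard}
There are a finite signature $L$ and a constant $d$ with the following property.
For every computable function $\eta$ there are arbitrarily large numbers $T$ and
Horn sequents $S$ over $L$ with $T>\eta(|S|)$ such that
\begin{enumerate}
\item $S$ has a cut-free proof with at most $T^d$ symbols,
\item every $\forall$-proof of $S$ has length at least $T$, and
\item every $\forall$-proof of $S^+$ has length at least $\log_2T-1$.
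\end{enumerate}
\end{theorem}
\begin{proof}
From a Turing machine $\mathcal M$ we compute a deterministic machine with a fixed
number of stacks over $\{f,g\}$. It simulates $\mathcal M$ on the empty input and
counts the steps. If $\mathcal M$ halts after $T$ steps, it builds each of the words
$w_i=(f^ig)^T$, $1\leq i\leq T$, on its first stack. After building a word it
executes an instruction that does not touch this stack, and at the end it halts.
The whole run has $O(T^3)$ steps.

Represent states and stacks by terms over a constant $c$ and unary symbols $f,g$,
and configurations by atoms with a predicate symbol $C$. An instruction becomes a
universally closed implication between two such atoms, all of whose variables
occur in the premise. Let $S$ have the initial configuration and the instructions
as its antecedent, and let its succedent say that there is a configuration in the
halting state. The run gives a cut-free proof with polynomially many symbols in
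$T+|S|$. Since the halting problem is undecidable, no computable function of $|S|$
bounds $T$ for all halting $\mathcal M$. So $T$ can be made larger than
$\eta(|S|)+|S|$ and than any given constant, which gives~(1).

Every Herbrand structure of $S$ contains the instance for every step of the run.
Otherwise, make true exactly the configurations that precede the first missing
step, including the one from which it starts. By determinism this falsifies the
instantiated sequent. In particular, each $w_ic$ is an entry of a vector, and these
vectors are distinct. Hence $h(S)\geq T$, and (3) follows from
Theorem~\ref{thm.lower}.

For (2), suppose that $S$ has a $\forall$-proof of length $k<T$. By
Lemma~\ref{lem.extract} each $w_ic$ has rank at most $k$. So $w_i$ is a
concatenation of at most $k$ words, each of which is the sequence of unary symbols
of the term of some quantifier inference. As $w_i$ contains $T>k$ letters $g$, one
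of these words contains two of them. It has the factor $gf^ig$, and so it is not a
factor of $w_j$ for any $j\neq i$. The proof therefore has at least $T$ quantifier
inferences, a contradiction.
\qed\end{proof}

Let $\eta$ be computable, and apply the theorem to $s\mapsto2^{\eta(s)^2}$. It follows
that the bound of Theorem~\ref{thm.main} cannot be replaced by
$\eta(|S|)+o(\log\|\pi\|)$. For $\forall$-proofs of $S$ in place of $S^+$, not even
$\eta(|S|)+\|\pi\|^{o(1)}$ is attainable.

\section{Conclusion}

Over a fixed signature and modulo three axioms for if-then-else, universal cuts
shorten every cut-free proof of a $\Sigma_1$-sequent to a length that is linear in
the end-sequent and logarithmic in the proof. The bound includes the propositional
and equational reasoning. Its logarithmic term is optimal for universal cuts, and
for such cuts the axioms cannot be omitted.

The method moves the information of the original proof into terms, where the
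equality rules process it in parallel. It does not save symbols, and its lemmas
describe the given proof and not its mathematical subject. We leave open what
remains of the bound when an equality inference may replace only one occurrence of
a term, and whether cuts with quantifier alternations can bring the total length
below the logarithm for all proofs.

\end{document}
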